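# Representation, ergodicity and limit laws for intermittent samples of stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermittent estimator of Morvai and Weiss averages the letters that follow certain recurrence times of a stationary process. We determine which random sequences can be obtained in this way. On every finite or countable alphabet they are exactly the conditionally identically distributed sequences of Kallenberg and of Berti, Pratelli and Rigo. Every finite valued sequence of this kind is obtained even from an ergodic process, through a function of the letters. As an application we find all limit laws of the estimation error. For a regular norming sequence $b_n$, only the point mass at zero is possible if $\sum b_n^2/n=\infty$. Otherwise every distribution on the line occurs, already for ergodic binary processes.

*Key words and phrases.* Intermittent estimation, stationary processes, recurrence times, conditional identity in distribution.

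## 1. Introduction

When an estimator is a sample mean, one would like to know what kind of sample it averages. This paper answers that question for a universal estimator built from recurrence times.

The estimator originates in two questions of Cover (1976) about learning the conditional law of the next output of an unknown ergodic process. Ornstein (1978) showed that this can be done almost surely when the data grow into the past. Morvai et al. (1996) found a simple scheme for that purpose, which was extended by Algoet (1999). When the data grow into the future, no scheme succeeds at all times (Bailey, 1976; Ryabko, 1988).

Morvai (2003) showed that one can still succeed along stopping times $\lambda_0<\lambda_1<\dots$. Having seen $X_0,\dots,X_{\lambda_n}$, one waits until this whole word appears again, and this defines $\lambda_{n+1}$. The estimate is an average over the letters
$$Y_n=X_{\lambda_n+1},$$
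which we call the *intermittent sample*. Morvai and Weiss (2005, 2021) extended the consistency theorem to unbounded functions on countable alphabets. In the latter paper they also proved that $\sqrt n$ times the error tends to a mixture of centered normal laws, under a moment condition and a condition on the decay of memory.

The $Y_n$ all have the law of $X_0$, but they need not be independent or even exchangeable. They are read from nested repetitions in one stationary sequence, and one might expect this to constrain their joint law severely.

**Problem 1** *Which random sequences are intermittent samples of stationary processes? Does ergodicity restrict them further?*

**Problem 2** *If nothing is assumed about the memory of the process, which distributions can be limits of the normalized error, and under which normings?*

The answer to Problem 1 is a class known from Bayesian prediction. A sequence is *conditionally identically distributed* (c.i.d.) if, given any initial segment, all later terms have the same law. Kallenberg (1988) isolated this property and proved that a sequence is exchangeable if and only if it is stationary and c.i.d. Berti et al. (2004, 2009) developed the limit theory, including conditions under which the difference of the empirical and predictive means has a mixed normal limit. See Berti et al. (2022) for a survey and Battiston and Cappello (2026) for a recent extension. An earlier link between successors of recurrences and exchangeability is the description of mixtures of Markov chains by Fortini et al. (2002). There the recurring word is a fixed letter.

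That intermittent samples are c.i.d. is implicit in the martingale argument of Morvai (2003). Our main result is the converse, which to our knowledge has not been considered: every c.i.d. law is exactly the law of an intermittent sample on the same alphabet. We then construct ergodic realizations and use them to solve Problem 2.

Section 2 contains the statements and examples, Section 3 the proofs, and the Appendix three auxiliary lemmas.

## 2. Results

Throughout, $\mathcal X$ is a finite or countable alphabet, stationary processes are two-sided, and $X_m^n=(X_m,\dots,X_n)$. For a stationary $\mathcal X$-valued process put $\lambda_0=0$ and
$$\lambda_{n+1}=\lambda_n+\min\{t>0: X_t^{t+\lambda_n}=X_0^{\lambda_n}\}.$$
Poincaré recurrence makes these times almost surely finite. Write
$$W_n=X_0^{\lambda_n},\qquad Y_n=X_{\lambda_n+1}\qquad(n\ge0).$$
For $f:\mathcal X\to\mathbb R$ with $E|f(X_1)|<\infty$, the estimator and its target are
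$$m_n=\frac1n\sum_{j=0}^{n-1}f(Y_j),\qquad M_n=E(f(Y_n)\mid W_n).$$
For binary processes $f$ is the identity. We shall use Theorem 2.4 of Morvai and Weiss (2021), which gives
$$\lim_{n\to\infty} m_n=\lim_{n\to\infty}M_n\quad\text{almost surely},\tag{2.1}$$
the common limit having the distribution of $E(f(X_1)\mid X_{-\infty}^0)$.

If $\nu$ is a law on sequences indexed by $0,1,\dots$ and $y$ is a word, then $\nu(y)$ is the probability that the sequence begins with $y$, and $\nu(b|y)=\nu(yb)/\nu(y)$. We call $\nu$ *positive* if $\nu(y)>0$ for all words $y$.

**Definition 2.1.** The law $\nu$ is c.i.d. if, for every word $y$ (possibly empty) and every letter $b$,
$$\sum_a\nu(yab)=\nu(yb).\tag{2.2}$$

This is condition (5) of Berti et al. (2004). It is preserved by mixtures and by applying a fixed function to each term.

Our first theorem is the representation.

**Theorem 2.2.** *Let $\mathcal X$ be finite or countable. A law $\nu$ on $\mathcal X$-valued sequences is the law of the intermittent sample of some stationary $\mathcal X$-valued process if and only if $\nu$ is c.i.d. In that case the process can be chosen so that, for all $n\ge0$ and $b\in\mathcal X$,*
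$$P(Y_n=b\mid W_n)=\nu(b\mid Y_0^{n-1})\quad\text{almost surely}.\tag{2.3}$$

We call a realization satisfying (2.3) *faithful*. In a faithful realization $m_n$ and $M_n$ are the empirical mean and the predictive mean of the given c.i.d. sequence. Their entire joint law is therefore prescribed by $\nu$.

**Example 2.3.** Let the process be the periodic sequence $\dots00110011\dots$ with a uniform random phase. Then $Y_0$ is a fair bit and $Y_1=Y_2=\dots=1-Y_0$. This sequence is c.i.d. and is not exchangeable.

**Example 2.4.** Start with $q_0\in[0,1]$. Given $Y_0^{n-1}$, let $Y_n$ be a bit with mean $q_n$, and put
$$q_{n+1}=q_n+\alpha_n(Y_n-q_n).$$
Here $\alpha_n$ is any function of $Y_0^{n-1}$ that keeps $q_{n+1}$ in $[0,1]$. Since $q_n$ is a martingale, the resulting law is c.i.d. By Theorem 2.2, each such rule describes the targets $M_n=q_n$ of some stationary binary process.

**Remark 2.5.** With exact matching, the backward scheme of Morvai et al. (1996) averages a sequence with the same law as $\{Y_n\}$; cf. Lemma 4.3 in Morvai and Weiss (2021). So Theorem 2.2 also characterizes the samples of that scheme.

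The process in Theorem 2.2 cannot always be ergodic, even for positive $\nu$.

**Example 2.6.** Let $\nu$ give the zero sequence with probability $3/4$ and fair coin tosses otherwise. In any binary realization $P(X_0=0)=P(Y_0=0)=7/8$. Hence with probability at least $5/8$ we have $X_0=0$ and $Y_n=0$ for all $n$. On this event $\lambda_n=n$ for all $n$, and $X_0^\infty$ is identically zero. An ergodic process with this property would have $P(X_0=0)=1$.

The next theorem shows that this obstruction disappears when the letters are observed through a function $f$. It also gives a condition under which no such function is needed.

**Theorem 2.7.** (i) *Let $A\subset\mathbb R$ be finite and let $\nu$ be a law on $A$-valued sequences. There exist a countable alphabet $\mathcal X$, a function $f:\mathcal X\to A$ and a stationary ergodic $\mathcal X$-valued process for which $\{f(Y_n)\}$ has law $\nu$ if and only if $\nu$ is c.i.d. If $\nu$ is also positive, one can arrange that for all $n$ and $b$, almost surely,*
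$$P(f(Y_n)=b\mid W_n)=\nu\big(b\mid f(Y_0),\dots,f(Y_{n-1})\big).\tag{2.4}$$

(ii) *Let $\nu$ be a positive binary c.i.d. law with*
$$\nu(1|y1)\le\nu(1|y0)\quad\text{for all words }y.\tag{2.5}$$
*Then $\nu$ has a faithful realization by a stationary ergodic binary process.*

**Example 2.8.** Let $\nu$ be the law of Pólya's urn started with one ball of each of the colors 0 and 1. Part (i) gives an ergodic process for which $\{f(Y_n)\}$ is distributed as tosses of a coin with a uniformly distributed bias. By (2.4), $M_n=(nm_n+1)/(n+2)$, so $|m_n-M_n|\le1/(n+2)$. Yet the conditional variance of $f(X_1)$ given the infinite past is almost surely positive.

**Remark 2.9.** We do not know whether $\mathcal X$ can always be taken finite in part (i), or whether $A$ may be countably infinite.

The last theorem answers Problem 2. Call a positive sequence $\{b_n\}_{n\ge1}$ *regular* if it is nonincreasing and $n^{1-\gamma}b_n$ is nondecreasing for some $0<\gamma<1$.

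**Theorem 2.10.** (i) *For every stationary process with $Ef(X_1)^2<\infty$,*
$$\sum_{n=1}^\infty\frac{E(m_n-M_n)^2}{n}\le7\operatorname{Var}f(X_1).\tag{2.6}$$
*Consequently, if $b_n>0$ and $\sum b_n^2/n=\infty$, the only possible limit in distribution of $(m_n-M_n)/b_n$ is zero.*

(ii) *Let $\{b_n\}$ be regular with $\sum b_n^2/n<\infty$, and let $\rho$ be any probability distribution on $\mathbb R$. There is a stationary ergodic binary process with*
$$\tfrac14\le P(X_1=1\mid X_{-\infty}^0)\le\tfrac34\quad\text{almost surely}\tag{2.7}$$
*for which $(m_n-M_n)/b_n$ converges in probability to a random variable with law $\rho$.*

**Remark 2.11.** Theorem 2.16 of Morvai and Weiss (2021) assumes a moment of order greater than two, and that $E(f(X_1)\mid X_{-k}^0)$ converges almost surely at rate $O(k^{-1/2-\epsilon})$. It concludes that $\sqrt n(m_n-M_n)$ has a limit with characteristic function $Ee^{-\eta^2t^2/2}$, where $\eta^2=\operatorname{Var}(f(X_1)\mid X_{-\infty}^0)$.

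Now take $b_n=n^{-1/2}$ in part (ii). Without the rate assumption, the limit can be a Cauchy law, a Poisson law or the constant 1, although the process is ergodic and binary and $\eta^2\ge3/16$.

**Example 2.12.** For $b_n=(\log(n+3))^{-a}$ with $a>0$, a nonzero limit law is possible if and only if $a>1/2$, and then every law is possible. (Changing finitely many terms makes this sequence regular.)

## 3. Proofs

A *return word* of a nonempty word $w$ is a word in which $w$ occurs exactly twice, as a prefix and as a suffix. The two occurrences may overlap. Let $\mathcal P_0=\mathcal X$, and let $\mathcal P_{n+1}$ be the set of return words of members of $\mathcal P_n$. These are the privileged words of Kellendonk et al. (2013) and Peltomäki (2013).

By Lemma 4.1, $W_n$ is the unique prefix of $X_0^\infty$ in $\mathcal P_n$. For $w\in\mathcal P_n$ let $y(w)=y_0\dots y_{n-1}$, where $y_j$ is the letter that follows the prefix of $w$ belonging to $\mathcal P_j$. Thus $y(W_n)=Y_0^{n-1}$.

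### 3.1. Proof of Theorem 2.2

Necessity follows from Lemma 4.1(c), because $Y_0^{n-1}$ is a function of $W_n$. For sufficiency we impose (2.3) at one level $N$ only. We shall see that stationarity then forces it at all lower levels.

Suppose first that $\mathcal X$ is finite and $\nu$ is positive. Fix $N$. By Lemma 4.1(a), the events that the past ends with $w$, for $w\in\mathcal P_N$, are disjoint. Lemma 4.2, with $D$ a single point, gives a stationary law $\mu_N$ such that
$$\mu_N(wb)=\mu_N(w)\,\nu(b\mid y(w))\qquad(w\in\mathcal P_N,\ b\in\mathcal X).$$
By Lemma 4.1(b), this is (2.3) for $n=N$.

Assume that (2.3) holds under $\mu_N$ at level $n+1$. Take $w\in\mathcal P_n$ with $\mu_N(w)>0$, and put $y=y(w)$ and $\pi(b)=P(Y_n=b\mid W_n=w)$. Lemma 4.1(c) and conditioning on $W_{n+1}$ give
$$\pi(b)=P(Y_{n+1}=b\mid W_n=w)=\sum_a\pi(a)\,\nu(b|ya).$$
So $\pi$ is invariant for the stochastic matrix $(\nu(b|ya))_{a,b}$. By (2.2), so is $\nu(\cdot|y)$. The matrix has positive entries and hence only one invariant probability vector. Therefore $\pi=\nu(\cdot|y)$, which is (2.3) at level $n$.

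By downward induction (2.3) holds under $\mu_N$ for all $n\le N$. Any weak limit point $\mu$ of $\{\mu_N\}$ is thus stationary and satisfies
$$\mu(wb)\,\nu(y(w))=\mu(w)\,\nu(y(w)b)\qquad\Big(w\in\bigcup_n\mathcal P_n,\ b\in\mathcal X\Big).\tag{3.1}$$

Now let $\nu$ be any c.i.d. law, and identify $\mathcal X$ with $\{1,2,\dots\}$ or an initial segment of it. Let $\nu_k$ be the mixture of two laws: the image of $\nu$ under $x\mapsto\min(x,k)$, with weight $1-1/k$, and the uniform i.i.d. law on $\mathcal X_k=\mathcal X\cap\{1,\dots,k\}$, with weight $1/k$. Then $\nu_k$ is c.i.d. and positive on $\mathcal X_k$, and $\nu_k(y)\to\nu(y)$ for every word $y$.

Let $\mu^{(k)}$ be a stationary law on $\mathcal X_k$ satisfying (3.1) for $\nu_k$. When a letter outside $\mathcal X_k$ is involved, both sides of that identity vanish. Summation over $w\in\mathcal P_0$ gives $\mu^{(k)}(b)=\nu_k(b)\to\nu(b)$. Hence the one-dimensional marginals are tight, and by stationarity so are the laws $\mu^{(k)}$. A weak limit point $\mu$ is stationary and satisfies (3.1) for $\nu$.

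Under $\mu$, sum (3.1) over all $w\in\mathcal P_n$ with $y(w)=y$. The result is
$$P(Y_0^n=yb)\,\nu(y)=P(Y_0^{n-1}=y)\,\nu(yb).$$
If $P(Y_0^{n-1}=y)=\nu(y)$, it follows that $P(Y_0^n=yb)=\nu(yb)$; when $\nu(y)=0$ both are zero. By induction the sample has law $\nu$. In particular $\nu(y(W_n))>0$ almost surely, and (3.1) becomes (2.3). ∎

### 3.2. Proof of Theorem 2.7

In part (i) necessity follows from Theorem 2.2. Two things must be added to the preceding construction.

First, approximation by positive laws could lose ergodicity, so we treat reducible matrices directly, using auxiliary randomness. Second, we let occasional letters record long stretches of the past. An invariant event can then have only a very small effect on predictions at high levels. A quantitative form of the downward induction will show that it has no effect at any level.

*Step 1. Removing reducibility.* Let $\nu(y)>0$ and $A_y=\{a:\nu(ya)>0\}$. By (2.2), the matrix $(\nu(b|ya))_{a,b\in A_y}$ is stochastic and has the strictly positive invariant vector $\nu(\cdot|y)$. So $A_y$ is a union of closed irreducible classes, which we call the classes of $y$.

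A *state of rank $n$* is a pair $s=(y,C)$, where $|y|=n$, $\nu(y)>0$ and $C$ is a class of $y$. Let $p_s$ be $\nu(\cdot|y)$ conditioned on $C$, regarded as a row vector on $A$. Given $s$ and $a\in A$, put $\bar a=a$ if $a\in C$, and $\bar a=\min C$ otherwise.

Let $U$ be the geometric variable of Lemma 4.3 with $d=|A|+1$. That lemma provides functions $\iota$ and $\phi$, with states as values, such that
$$P(\iota(U)=(\emptyset,C))=\nu(C|\emptyset),\qquad P(\phi(s,a,U)=(y\bar a,C'))=\nu(C'\mid y\bar a).$$
Here $C$ runs over the classes of the empty word in the first formula, and $C'$ over those of $y\bar a$ in the second. Define
$$K_s(a,b)=E\,p_{\phi(s,a,U)}(b)=\nu(b\mid y\bar a)\qquad(a,b\in A).$$
All rows of $K_s$ are supported on the class of $s$, and $K_s$ is irreducible there. So the solutions of $vK_s=v$ are the multiples of $p_s$, and $v\mapsto v(I-K_s)$ is injective on vectors with sum zero.

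There are finitely many states of each rank. Hence there are constants $L_n\ge1$, depending only on $\nu$, such that
$$\|v\|_1\le L_n\|v(I-K_s)\|_1\tag{3.2}$$
whenever $s$ has rank $n$ and the entries of $v$ sum to zero.

*Step 2. The alphabet.* Let $\kappa$ be a nonnegative integer valued variable, independent of $U$, with $P(\kappa>k)=\epsilon_k$, where
$$\sqrt{\epsilon_k}=\frac{2^{-k-1}}{L_0\cdots L_{k-1}}\qquad(k\ge0).\tag{3.3}$$
We consider stationary processes $\xi_t=(V_t,U_t,\kappa_t)$ with $V_t\in A$. Such a process is *driven* if $(U_1,\kappa_1)$ has the law of $(U,\kappa)$ and is independent of $(\xi_{-\infty}^0,V_1)$. We call $\kappa_t$ the *mark* at time $t$. In a driven process the marks are i.i.d., so the past lies almost surely in the set $\Xi$ of pasts with unbounded marks.

For such pasts define
$$X_t=\xi_{r(t)+1}^t,\qquad r(t)=\max\{r<t:\kappa_r>\kappa_t\}.$$
Each $X_t$ is a single letter of the countable alphabet $\mathcal X$ of nonempty finite strings of triples. Its last entry is $\xi_t$, and we put $f(X_t)=V_t$.

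Call a word $w$ over $\mathcal X$ *admissible* if $X_{-l}^0=w$ for some past in $\Xi$, where $l=|w|-1$. Other words have probability zero and are left out of all sums below. For admissible $w$ let $k(w)=\max_{-l\le t\le0}\kappa_t$. Let $i$ be the first time in $[-l,0]$ at which this maximum is attained, and let $h=h(w)$ be the string $X_i$ followed by $\xi_{i+1},\dots,\xi_0$. Both $k(w)$ and $h$ can be read from $w$, and all marks in $h$ are at most $k(w)$. We claim that, on $\Xi$,
$$\{X_{-l}^0=w\}=[w],\qquad\text{where}\quad[w]=\{\xi_{-|h|+1}^0=h,\ \kappa_{-|h|}>k(w)\}.\tag{3.4}$$
The inclusion from left to right follows from the definition of $X_i$, which also gives $-|h|<-l$. Conversely, on $[w]$ we have $r(t)\ge-|h|$ for $-l\le t\le0$. So $X_{-l}^0$ is determined by $h$, and it equals $w$.

The sets $[w]$, $w\in\mathcal P_n$, are disjoint on $\Xi$ by Lemma 4.1(a). They are open and $\Xi$ is dense, so they are disjoint. Moreover,
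$$k(w)\ge n\qquad(w\in\mathcal P_n).\tag{3.5}$$
To see this, let $X_{-\infty}^0$ end with a return word $w'$ of $w$. The two copies of $w$ in $w'$ end at times $t<0$ and $0$. With $h=h(w)$, (3.4) shows that the marks on $(t-|h|,t]$ are at most $k(w)$, while $\kappa_{-|h|}>k(w)$. Therefore $-|h|>t$, so this larger mark lies within $w'$. Thus $k(w')>k(w)$, and (3.5) follows by induction.

*Step 3. The downward inequality.* Let $Q$ be any driven law, and apply the stopping times to $\{X_t\}$. Put
$$s_0=\iota(U_0),\qquad s_{n+1}=\phi(s_n,V_{\lambda_n+1},U_{\lambda_n+1}).$$
Then $s_n=s(W_n)$ for a function $s(\cdot)$ that does not depend on $Q$. Let $\pi_n=Q(f(Y_n)=\cdot\mid W_n)$ and $d_n=\pi_n-p_{s_n}$. By stationarity and (3.4),
$$\Delta_n(Q):=E_Q\|d_n\|_1=\sum_{w\in\mathcal P_n}\sum_{a\in A}\big|Q([w],V_1=a)-p_{s(w)}(a)\,Q([w])\big|.\tag{3.6}$$

Lemma 4.1(c) gives $E_Q(\pi_{n+1}\mid W_n)=\pi_n$. Since $Q$ is driven, $U_{\lambda_n+1}$ has the law of $U$ and is independent of $(W_n,V_{\lambda_n+1})$. Hence $E_Q(p_{s_{n+1}}\mid W_n)=\pi_nK_{s_n}$. As $p_sK_s=p_s$, subtraction yields
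$$E_Q(d_{n+1}\mid W_n)=d_n(I-K_{s_n}).$$
By (3.2) and Jensen's inequality,
$$\Delta_n(Q)\le L_n\,\Delta_{n+1}(Q).\tag{3.7}$$

For each $N$, Lemma 4.2 applied to the sets $[w]$, $w\in\mathcal P_N$, gives a driven law with $\Delta_N=0$. By (3.7) it has $\Delta_n=0$ for all $n\le N$. Each term of (3.6) is weakly continuous. So a weak limit point $P$ of these laws is driven and has $\Delta_n(P)=0$ for all $n$.

*Step 4. Invariant events.* Let $B$ be a shift invariant event with $P(B)>0$, and let $P_B=P(\cdot\mid B)$. Up to a null set $B$ belongs to $\sigma(\xi_{-\infty}^0)$, so $P_B$ is again a stationary driven law. Since $P(V_1=a\mid[w])=p_{s(w)}(a)$, (3.6) gives
$$P(B)\Delta_n(P_B)=\sum_{w\in\mathcal P_n}\sum_aP([w],V_1=a)\,\big|P(B\mid[w],V_1=a)-P(B\mid[w])\big|.\tag{3.8}$$

We bound the part of this sum with $k(w)=k$. Let $P_k=P(\cdot\mid\kappa_0>k)$, with expectation $E_k$, and for $t\ge1$ put
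$$g_t=P_k(B\mid\xi_1^t),\qquad g_t'=P_k(B\mid\xi_1^t,V_{t+1}),\qquad F_t=\{\kappa_1,\dots,\kappa_t\le k\}.$$
The sequence $g_1,g_1',g_2,g_2',\dots$ is a martingale in $[0,1]$, so $\sum_tE_k(g_t'-g_t)^2\le1$. Also $\sum_tP_k(F_t)=\sum_t(1-\epsilon_k)^t\le1/\epsilon_k$.

The shift by $t=|h(w)|$ fixes $B$ and carries $[w]$ to $\{\kappa_0>k,\ \xi_1^t=h(w)\}$, a subset of $F_t$. Different words $w\in\mathcal P_n$ with $k(w)=k$ have different strings $h(w)$, since the sets $[w]$ are disjoint. By the Cauchy–Schwarz inequality, these words contribute to (3.8) at most
$$\epsilon_k\sum_{t\ge1}E_k\big(|g_t'-g_t|\,I_{F_t}\big)\le\sqrt{\epsilon_k}.$$
Now (3.7), (3.5) and (3.3) give, for $j<n$,
$$P(B)\Delta_j(P_B)\le L_j\cdots L_{n-1}\sum_{k\ge n}\sqrt{\epsilon_k}\le2^{-n}.$$
Letting $n\to\infty$, we obtain $\Delta_j(P_B)=0$ for every $j$.

*Step 5. Choosing a component.* The requirements that a stationary law $Q$ be driven and have $\Delta_n(Q)=0$ for all $n$ amount to countably many identities $\int g\,dQ=0$ with $g$ bounded. Each holds for every $P_B$. Thus each $g$ has conditional expectation zero given the invariant $\sigma$-field, and almost every ergodic component of $P$ satisfies all the identities. Fix such a component $Q$. Under it $\{X_t\}$ is ergodic, being a factor of $\{\xi_t\}$.

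Under $Q$, the law of $f(Y_n)$ given $W_n$ is $p_{s_n}$. We check by induction that, for each state $(y,C)$ of rank $n$,
$$Q\big((f(Y_0),\dots,f(Y_{n-1}))=y,\ s_n=(y,C)\big)=\nu(y)\,\nu(C|y).$$
For $n=0$ this is the definition of $\iota$. On the displayed event the next value is $a\in C$ with probability $\nu(a|y)/\nu(C|y)$. The next state is then $(ya,C')$ with probability $\nu(C'|ya)$. The product is $\nu(ya)\nu(C'|ya)$, as required.

Summing over classes shows that $\{f(Y_n)\}$ has law $\nu$. If $\nu$ is positive, every word has the single class $A$, and (2.4) follows. This proves (i).

*Proof of (ii).* Take a faithful stationary realization $\mu$ from Theorem 2.2, and regard $q_n=\nu(1\mid Y_0^{n-1})$ as a function of the path. By (2.2) and (2.5),
$$q_{n+1}=q_n+\alpha_n(Y_n-q_n),\qquad\alpha_n=\nu(1\mid Y_0^{n-1}1)-\nu(1\mid Y_0^{n-1}0)\le0.$$
By (2.1) and faithfulness, $m_n-q_n\to0$ almost surely under $\mu$. The same therefore holds under some ergodic component $Q$ of $\mu$.

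Put $d_n=Q(Y_n=1\mid W_n)-q_n$. Applying (2.1) to $Q$, we find that $d_n\to0$ almost surely under $Q$, and hence $E_Q|d_n|\to0$. On the other hand, Lemma 4.1(c) and the recursion for $q_n$ give
$$E_Q(d_{n+1}\mid W_n)=(1-\alpha_n)d_n.$$
So $E_Q|d_n|$ is nondecreasing, and it must vanish for every $n$. Thus $Q$ satisfies (2.3), and its sample has law $\nu$. ∎

### 3.3. Proof of Theorem 2.10

Both parts use the fact that $S_n=n(m_n-M_n)$, with $S_0=0$, is a martingale. For c.i.d. sequences this is known; see the proof of Theorem 2 in Berti et al. (2009). In part (ii) we treat $S_n$ as a gambler's fortune and steer it towards a moving target by a truncated form of the classical doubling strategy.

*Proof of (i).* Let $\sigma^2=\operatorname{Var}f(X_1)$. By Lemma 4.1(c), each $Y_n$ has the law of $X_1$, and $M_n$ is a martingale for the filtration $\sigma(W_n)$. Hence $E(f(Y_j)-M_j)^2\le\sigma^2$ and $\sum_jE(M_{j+1}-M_j)^2\le\sigma^2$. The increments
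$$S_{j+1}-S_j=(f(Y_j)-M_j)-(j+1)(M_{j+1}-M_j)$$
are martingale differences, so
$$ES_n^2\le2n\sigma^2+2\sum_{j<n}(j+1)^2E(M_{j+1}-M_j)^2.$$
Since $\sum_{n>j}n^{-3}\le\frac32(j+1)^{-2}$, we get $\sum_nES_n^2/n^3\le(\pi^2/3+3)\sigma^2$. This proves (2.6).

If $(m_n-M_n)/b_n$ has a nonzero limit in distribution, then $\liminf E(m_n-M_n)^2/b_n^2>0$. Together with (2.6) this forces $\sum b_n^2/n<\infty$.

*Proof of (ii).* We construct a binary c.i.d. sequence $\{Y_n\}$ satisfying (2.5), and apply Theorem 2.7(ii) at the end. Until then $M_n$ denotes $P(Y_n=1\mid Y_0^{n-1})$.

*Step 1. Deterministic parameters.* Put $c_n=nb_n$. By regularity, $c_n$ is increasing, $c_n\ge b_1n^\gamma$ and $c_{n+1}/c_n\to1$. Choose nondecreasing integers $k_n\to\infty$ with $k_1=1$ and $\sum k_n^6b_n^2/n<\infty$. Set
$$l_n=n^{\gamma/2},\qquad H_n=k_n^3c_n+n^{1-\gamma/3},\qquad v_n=98\sum_{j>n}\frac{H_j^2}{j^3}.$$
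Then $H_n$ is increasing, $1\le l_n\le\sqrt n\le H_n$, and $l_n/c_n\to0$. The series $\sum H_j^2/j^3$ converges, so $v_n\to0$. Also $H_n/n\to0$, because $\sum_{j\ge n}H_j^2/j^3\ge H_n^2/(2n^2)$.

Choose $n_1<n_2<\dots$ with $v_{n_r}\le8^{-r}$ and with $4H_n/n\le2^{-r}$ for all $n\ge n_r$. Put $\delta_n=2^{1-r}$ for $n_r\le n<n_{r+1}$, and $\delta_n=1$ for $n<n_1$.

*Step 2. The construction.* Let $M_0=1/2$. Given $Y_0^{n-1}$, let $Y_n$ be a bit with mean $M_n$, and put
$$M_{n+1}=M_n-\frac{\beta_n-1}{n+1}(Y_n-M_n).$$
The stake $\beta_n\ge1$ is a function of $Y_0^{n-1}$, specified below. For $S_n=\sum_{j<n}Y_j-nM_n$ we then have
$$S_{n+1}-S_n=\beta_n(Y_n-M_n),\qquad|M_{n+1}-M_n|\le\frac{|S_{n+1}-S_n|}{n+1}.\tag{3.9}$$

The target is defined with the nested intervals of arithmetic coding. Let $J_0=[0,1]$. Split $J_n$ in proportions $M_n$ and $1-M_n$. Let $J_{n+1}$ be the first part if $Y_n=1$, and the second part otherwise. Let $\theta_n$ be the midpoint of $J_n$, and let $q$ be the quantile function of $\rho$.

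If $n=1$ or $k_n>k_{n-1}$, let $Z_n$ be the point of $[-k_n,k_n]$ nearest to $q(\theta_n)$. Otherwise let $Z_n=Z_{n-1}$. The target and the gap are
$$T_n=c_nZ_n,\qquad G_n=T_n-S_n.$$

Call a time $n\ge1$ *active* if
$$l_n\le|G_n|\le H_n\qquad\text{and}\qquad|M_n-\tfrac12|<\tfrac14-\delta_n.\tag{3.10}$$
At all other times, including $n=0$, put $\beta_n=1$, so that $M_{n+1}=M_n$. At an active time put
$$\beta_n=\frac{G_n}{1-M_n}\ \text{ if }G_n>0,\qquad\beta_n=\frac{|G_n|}{M_n}\ \text{ if }G_n<0.$$
Then $1\le\beta_n\le4H_n$, and (3.9) gives $|M_{n+1}-M_n|\le\delta_n$. By induction,
$$\tfrac14<M_n<\tfrac34\quad\text{for all }n.\tag{3.11}$$
Thus the law $\nu$ of $\{Y_n\}$ is well defined and positive. It is c.i.d. because $M_n$ is a martingale, and it satisfies (2.5) because $\beta_n\ge1$.

Call $n$ *lucky* if $G_n\ge0$ and $Y_n=1$, or if $G_n<0$ and $Y_n=0$. Given $Y_0^{n-1}$, this has probability at least $1/4$. At an active time, (3.9) and the choice of stake give
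$$T_n-S_{n+1}=\begin{cases}0&\text{if $n$ is lucky},\\ G_n/(1-M_n)&\text{if $n$ is unlucky and }G_n>0,\\ G_n/M_n&\text{if $n$ is unlucky and }G_n<0.\end{cases}\tag{3.12}$$

The possible intervals $J_n$ divide $[0,1]$ into pieces of length at most $(3/4)^n$, and each occurs with probability equal to its length. So $\theta_n$ converges to a uniform variable $\theta$. As $q$ has only countably many discontinuities, almost surely
$$Z_n\to Z:=q(\theta),\qquad\frac{T_{n+1}-T_n}{c_n}\to0,\tag{3.13}$$
and $Z$ has law $\rho$. Up to time $n$ the sequence $Z_i$ changes at most $k_n$ times, each time by at most $2k_n$. Hence
$$|T_n|\le k_nc_n\le H_n,\qquad\sum_{i=1}^{n-1}|T_{i+1}-T_i|\le3k_n^2c_n.\tag{3.14}$$

*Step 3. The second condition in (3.10) eventually holds.* Let $R_n=\sum_{j<n}(Y_j-M_j)$. If there is no active time before $n$, then $S_n=R_n$. If $i$ is the last one, then $|S_{i+1}|\le5H_n$ by (3.12) and (3.14), and $S_n-S_{i+1}=R_n-R_{i+1}$. In both cases
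$$|S_n|\le5H_n+2\max_{j\le n}|R_j|.$$
Doob's inequality gives $E\max_{j\le n}R_j^2\le n$, so $ES_n^2\le49H_n^2$. Using (3.9), orthogonality of increments and $(i+1)^{-2}\le2\sum_{j>i}j^{-3}$, we obtain
$$\sum_{i\ge n}E(M_{i+1}-M_i)^2\le2\sum_{j>n}\frac{ES_j^2}{j^3}\le v_n.$$
By the maximal inequality, $P(\sup_{n\ge n_r}|M_n-M_{n_r}|>2^{-r})\le2^{-r}$. Let $M_\infty=\lim M_n$. The Borel–Cantelli lemma shows that, almost surely, $|M_n-M_\infty|\le\delta_n$ for all large $n$.

On such a path, suppose that $M_\infty$ were $1/4$ or $3/4$. Then no large $n$ would be active, so $M_n=M_\infty$ eventually, contrary to (3.11). Therefore $|M_\infty-\frac12|<\frac14$. Since $\delta_n\to0$, the second condition in (3.10) holds for all large $n$, almost surely.

*Step 4. The gap rarely exceeds $H_n$.* Let
$$\psi_n(x)=\min(x^2/l_n,\ |x|).$$
This function is Lipschitz with constant 2, we have $\psi_{n+1}\le\psi_n$, and $\psi_n(x)-x^2/l_n$ is concave. Given $Y_0^{n-1}$, the variable $T_n-S_{n+1}$ has mean $G_n$. At an inactive time its conditional variance is at most $1/4$, so concavity gives
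$$E\big(\psi_n(T_n-S_{n+1})\mid Y_0^{n-1}\big)\le\psi_n(G_n)+1/l_n.$$
At an active time, (3.12) shows that this variable is either zero or has the sign of $G_n$ and modulus at least $l_n$. The left side then equals $|G_n|=\psi_n(G_n)$, and the inequality still holds. Consequently
$$E\psi_{n+1}(G_{n+1})\le E\psi_n(G_n)+1/l_n+2E|T_{n+1}-T_n|.$$
Summing and using (3.14),
$$E\psi_n(G_n)=O\big(n^{1-\gamma/2}+k_n^2c_n\big)=o(H_n).$$
Since $\psi_n(x)=|x|$ for $|x|\ge H_n$, Markov's inequality gives
$$P(|G_n|>H_n)\to0.\tag{3.15}$$

*Step 5. Convergence.* Fix $r\ge1$ and consider the times $n-r\le i<n$. By Step 3 and (3.15), with probability tending to one all of them satisfy $|G_i|\le H_i$ and the second condition in (3.10). With probability at least $1-(3/4)^r$ one of them is lucky. Suppose that both events occur, and put
$$e_n=l_n+1+\max_{n-r\le i<n}|T_{i+1}-T_i|.$$
Let $i$ be a lucky time in this range. If it is active, then $T_i-S_{i+1}=0$. If it is not, then $|G_i|<l_i$ and $|T_i-S_{i+1}|\le l_i+1$. In either case $|G_{i+1}|\le e_n$. Every later step in the range satisfies $|G_{j+1}|\le4|G_j|+e_n$. Hence $|G_n|\le5^re_n$.

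By (3.13) and Step 1, $e_n/c_n\to0$ almost surely. Thus for every $\epsilon>0$,
$$\limsup_{n\to\infty}P(|G_n|>\epsilon c_n)\le(3/4)^r.$$
As $r$ is arbitrary, $G_n/c_n\to0$ in probability, and
$$\frac{m_n-M_n}{b_n}=\frac{S_n}{c_n}=Z_n-\frac{G_n}{c_n}\longrightarrow Z\quad\text{in probability}.$$

Finally, Theorem 2.7(ii) realizes $\nu$ faithfully by an ergodic binary process. Its sample, estimates and targets have the joint law just constructed, so the convergence holds for it as well. The bound (2.7) follows from (3.11), because $\lim M_n$ has the law of $P(X_1=1\mid X_{-\infty}^0)$. ∎

## 4. Appendix

Part (c) of the first lemma is the martingale property underlying Morvai (2003) and Lemmas 4.1–4.3 of Morvai and Weiss (2021). We include a direct proof.

**Lemma 4.1.** (a) *A finite or right-infinite string has at most one prefix in $\mathcal P_n$. A finite or left-infinite string has at most one suffix in $\mathcal P_n$.*

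(b) *For a stationary process with law $\mu$, $W_n$ is the prefix of $X_0^\infty$ in $\mathcal P_n$. It determines $W_j$ and $Y_j$ for $j<n$, and $P(W_n=w,Y_n=b)=\mu(wb)$ for $w\in\mathcal P_n$.*

(c) *For a stationary process, $P(Y_{n+1}=b\mid W_n)=P(Y_n=b\mid W_n)$ almost surely.*

*Proof:* (a) The case $n=0$ is clear. A prefix in $\mathcal P_{n+1}$ is a return word of a prefix $w\in\mathcal P_n$, and $w$ is unique by induction. That return word must end where the second occurrence of $w$ ends. The argument for suffixes is symmetric.

(b) By the definition of $\lambda_{n+1}$, the word $W_{n+1}$ is a return word of $W_n$. So $W_n\in\mathcal P_n$, and the other assertions follow from (a).

(c) Let $w\in\mathcal P_n$ and let $\mathcal R(w)$ be the set of its return words. By (b),
$$P(W_n=w,\ Y_{n+1}=b)=\sum_{w'\in\mathcal R(w)}\mu(w'b).$$
Apply Poincaré recurrence backwards in time. Up to a null set, the event that $X_{-\infty}^0$ ends with $w$ is the disjoint union, over $w'\in\mathcal R(w)$, of the events that it ends with $w'$. Intersecting with $\{X_1=b\}$ shows that the sum equals $\mu(wb)$, which is $P(W_n=w,Y_n=b)$. ∎

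The second lemma is an instance of the Krylov–Bogolyubov averaging argument. Let $A$ be finite, let $D$ be finite or countable, and let $\zeta$ be a probability on $D$. As in Section 3.2, a stationary process $\xi_t=(V_t,N_t)\in A\times D$ is called driven if $N_1$ has law $\zeta$ and is independent of $(\xi_{-\infty}^0,V_1)$.

**Lemma 4.2.** *The set of driven laws is weakly compact. Let $\{C_i\}$ be a countable family of disjoint sets of pasts, each depending on finitely many coordinates, and let $p_i$ be probability vectors on $A$. Then some driven law satisfies*
$$P(\xi_{-\infty}^0\in C_i,\ V_1=a)=p_i(a)\,P(\xi_{-\infty}^0\in C_i)\quad\text{for all $i$ and $a$}.\tag{4.1}$$

*Proof:* The alphabet is discrete, so an event depending on finitely many coordinates is both open and closed, and its probability is weakly continuous. Stationarity, the driving condition and (4.1) are linear identities between such probabilities. They are therefore preserved under weak limits. Driven laws are tight, since $A$ is finite and every $N_t$ has law $\zeta$. This proves compactness.

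Fix any past $\xi_{-\infty}^0$. For $t=0,1,\dots$ draw $V_{t+1}$ from $p_i$ if the past $\xi_{-\infty}^t$ lies in $C_i$, and uniformly if it lies in none of the sets. Then draw $N_{t+1}$ from $\zeta$, independently. Let $P_T$ be the average, over $0\le t<T$, of the laws of $(\xi_{t+j})_{j\in\mathbb Z}$.

Each $P_T$ satisfies (4.1) and the condition on $N_1$. The laws of each fixed coordinate are tight, so $\{P_T\}$ is tight. Also $P_T$ and its shift differ by at most $1/T$ on every event. Any weak limit point is thus stationary and has the required properties. ∎

**Lemma 4.3.** *Let $d\ge2$ and $P(U=i)=\frac1d(1-\frac1d)^i$ for $i\ge0$. Every probability vector with at most $d$ entries is the law of a function of $U$.*

*Proof:* We assign the values $i=0,1,\dots$ to the entries in turn, each time subtracting $P(U=i)$ from the chosen entry. Before $i$ is assigned, the remainders are nonnegative and sum to $(1-1/d)^i$. The largest is therefore at least $P(U=i)$, and we assign $i$ to it. All remainders tend to zero, so each entry receives exactly its mass. ∎

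## References

Algoet, P. Universal schemes for learning the best nonlinear predictor given the infinite past and side information. *IEEE Trans. Inform. Theory*, **45** (4), 1165–1185 (1999).

Bailey, D. H. *Sequential Schemes for Classifying and Predicting Ergodic Processes*. Ph.D. thesis, Stanford University (1976).

Battiston, M. and Cappello, L. Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967 (2026).

Berti, P., Crimaldi, I., Pratelli, L., and Rigo, P. Rate of convergence of predictive distributions for dependent data. *Bernoulli*, **15** (4), 1351–1367 (2009).

Berti, P., Dreassi, E., Leisen, F., Pratelli, L., and Rigo, P. A probabilistic view on predictive constructions for Bayesian learning. arXiv:2208.06785 (2022).

Berti, P., Pratelli, L., and Rigo, P. Limit theorems for a class of identically distributed random variables. *Ann. Probab.*, **32** (3A), 2029–2052 (2004).

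Cover, T. M. Open problems in information theory. In *Proceedings of the IEEE-USSR Joint Workshop in Information Theory (Moscow, 1975)*, pp. 35–36 (1976).

Fortini, S., Ladelli, L., Petris, G., and Regazzini, E. On mixtures of distributions of Markov chains. *Stochastic Process. Appl.*, **100**, 147–165 (2002).

Kallenberg, O. Spreading and predictable sampling in exchangeable sequences and processes. *Ann. Probab.*, **16** (2), 508–534 (1988).

Kellendonk, J., Lenz, D., and Savinien, J. A characterization of subshifts with bounded powers. *Discrete Math.*, **313**, 2881–2894 (2013).

Morvai, G. Guessing the output of a stationary binary time series. In *Foundations of Statistical Inference (Shoresh, 2000)*, pp. 207–215. Physica, Heidelberg (2003).

Morvai, G. and Weiss, B. Inferring the conditional mean. *Theory Stoch. Process.*, **11** (1-2), 112–120 (2005).

Morvai, G. and Weiss, B. Consistency, integrability and asymptotic normality for some intermittent estimators. *ALEA, Lat. Am. J. Probab. Math. Stat.*, **18**, 1643–1667 (2021).

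Morvai, G., Yakowitz, S., and Györfi, L. Nonparametric inference for ergodic, stationary time series. *Ann. Statist.*, **24** (1), 370–379 (1996).

Ornstein, D. S. Guessing the next output of a stationary process. *Israel J. Math.*, **30** (3), 292–296 (1978).

Peltomäki, J. Introducing privileged words: privileged complexity of Sturmian words. *Theoret. Comput. Sci.*, **500**, 57–67 (2013).

Ryabko, B. Prediction of random sequences and universal coding. *Problems of Inform. Trans.*, **24** (2), 87–96 (1988).
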